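# Derivative-free minimization in locally convex spaces: polynomial complexity is equivalent to nuclearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case bounds for derivative-free minimization grow with the number of variables, so they give no information when the unknown is a function or a distribution. Birgin, Krejić, and Martínez proposed extending their complexity theory to spaces whose topology is given by seminorms. This paper determines the spaces in which function values alone support such a theory. If the space is nuclear, as the usual spaces of distributions are, a deterministic algorithm finds an $\varepsilon$-stationary point of a nonconvex function with bounded derivatives of orders $2,\dots,p+1$ using $O(\varepsilon^{-(p+1)/p})$ inexact function values. This is the bound known for methods that receive all derivatives up to order $p$, and its exponent is optimal. If the space is not nuclear, no finite exponent is valid for all seminorms, even for randomized algorithms and smooth convex functions. The same dichotomy holds for nonsmooth Lipschitz functions. For $p=1$ and a prescribed set of test directions, the exact deterministic exponent is computed from Kolmogorov widths.

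**Key words:** Derivative-free optimization, evaluation complexity, regularization, nuclear spaces, Kolmogorov widths, randomized algorithms.

**Mathematics Subject Classification:** 90C56, 90C48, 90C60, 65Y20, 46A11.

## 1 Introduction

In many calibration and design problems the unknown is a field, such as a source term or a variable coefficient, and the objective function is computed by a simulator that provides no derivatives. The usual procedure is to discretize the field with $n$ parameters and to apply a derivative-free method in $\mathbb R^n$. The guarantees for such methods deteriorate with $n$, and $n$ must grow as the tolerance decreases. One would like to know whether this loss belongs to the problem or only to the procedure.

For smooth nonconvex functions on $\mathbb R^n$, direct search finds a gradient of norm at most $\varepsilon$ with $O(n^2\varepsilon^{-2})$ evaluations [22]. Random directions give $O(n\varepsilon^{-2})$ [16], and lower bounds that contain the factor $n$ are proved in [23]. When derivatives up to order $p$ are available, regularization needs $O(\varepsilon^{-(p+1)/p})$ evaluations in any dimension [2], which is optimal [5]. For $p=1$, the exponent is already optimal in a fixed dimension [17, 25]. A finite-difference version of the case $p=2$ was analyzed in [6], with a factor $n^2$. In [9], this factor was reduced to $n^{3/2}$ by reusing Hessian approximations.

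Several works replace $n$ with a spectral quantity. Coordinates are sampled according to their Lipschitz constants in [15]. Randomized methods whose cost depends on the trace of a curvature bound are studied in [24, 26], and the cost of determinism under such conditions is examined in [18]. These results concern Euclidean spaces. The bound of [24] for nonconvex functions with Lipschitz Hessian still contains the term $n\varepsilon^{-3/2}$.

In [3], Birgin, Krejić, and Martínez developed Inexact Restoration for derivative-free problems in metric spaces. Their optimization phase regularizes a surrogate model of order $p$ and needs $O(\eta^{-(p+1)})$ iterations to produce a step shorter than $\eta$. The models are assumed to be given. As a line of future research, they proposed spaces defined by seminorms, so that the unknowns may be distributions. This leads to the question addressed here: in which of these spaces does a polynomial bound survive when the models must be built from function values? The answer is the class of nuclear spaces of Grothendieck. In them, an accurate model of any order can be maintained with a bounded average number of evaluations per iteration. In all other spaces, every polynomial bound fails.

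Section 2 states the problem and describes the contributions. Section 3 presents the main algorithm and the upper bounds. Lower bounds are the subject of Section 4. In Section 5 the test directions are fixed in advance. The results are assembled in Section 6 and applied to concrete spaces in Section 7. Section 8 lists limitations and open questions.

**Notation.** $X$ is a real Hausdorff locally convex space with dual $X'$. A *ball* is a set $U=\{h\in X: |h|_U\le 1\}$, where $|\cdot|_U$ is a continuous seminorm. For $K\subset X$ and a linear functional $\varphi$, we write $\|\varphi\|_K=\sup_{h\in K}|\varphi(h)|$. Without a subscript, $\|\cdot\|$ is the Euclidean norm. Tolerances belong to $(0,1]$. Constants may depend on $p$ and on the sets involved, but never on the objective function or the tolerances.

## 2 Main problem and contributions

We consider the problem
$$\text{Minimize } f(x) \text{ subject to } x\in X,$$
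with the origin as initial point. An integer $p\ge1$ is fixed throughout.

**Definition 2.1.** Given a ball $U$, the class $\mathcal F_p(U)$ consists of the functions $f:X\to\mathbb R$ that are $C^{p+1}$ on every finite-dimensional subspace and satisfy $f(0)-\inf f\le 1$ and
$$|D^jf(x)[h_1,\dots,h_j]|\le |h_1|_U\cdots|h_j|_U,\qquad 2\le j\le p+1. \tag{1}$$
The subclass $\mathcal C_p(U)$ consists of those that are also convex, are $C^\infty$ on finite-dimensional subspaces, and satisfy $\|Df(x)\|_U\le1$ for all $x$.

The unit constants are only a normalization. Since $\inf f\le f(x)+\lambda Df(x)h+\lambda^2/2$ for all $h\in U$ and $\lambda\in\mathbb R$, we have
$$\|Df(x)\|_U^2\le 2\,(f(x)-\inf f). \tag{2}$$

Given a set $K$ of test directions, the goal is to find $x$ such that
$$\|Df(x)\|_K\le\varepsilon. \tag{3}$$
The main case is that in which $K$ is a ball $V$. A ball absorbs every bounded set, so (3) then gives an $O(\varepsilon)$ bound in every seminorm of the strong dual. In a normed space, (3) is the usual gradient test.

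An algorithm knows $U$, $K$, and $\varepsilon$. It evaluates $f$ at points chosen from the previous answers and returns an arbitrary point. A randomized algorithm also uses a random seed. We assume that continuous linear functionals of its points are jointly measurable in the seed and the answers. Only evaluations are counted.

**Definition 2.2.** $N_p^{\rm det}(\varepsilon;U,K)$ is the smallest number of evaluations with which a deterministic algorithm obtains (3) for every $f\in\mathcal F_p(U)$. The number $N_p^{\rm ran}(\varepsilon;U,K)$ is defined likewise for randomized algorithms that succeed on each $f$ with probability at least $2/3$. The *exponent* $\operatorname{ex}_p^{\rm det}(X)$ is the infimum of the numbers $b$ such that every ball $U$ contains a ball $V$ with $N_p^{\rm det}(\varepsilon;U,V)=O(\varepsilon^{-b})$. The exponent $\operatorname{ex}_p^{\rm ran}(X)$ is defined likewise.

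If derivatives were available, the space would play no role. Indeed, if $Df(x)h>\varepsilon$ for some $h\in U$, the step $-\varepsilon h$ decreases $f$ by at least $\varepsilon^2/2$. Thus $O(\varepsilon^{-2})$ derivatives suffice with $V=U$.

The *Kolmogorov widths* of $K$ with respect to $U$ are
$$d_m(K,U)=\inf_{\dim E\le m}\ \sup_{h\in K}\ \inf_{e\in E}|h-e|_U,$$
where $E$ ranges over subspaces of $X$. We use nuclearity only through the following classical criterion.

**Mityagin's criterion** ([14], [19, §9.4]). *$X$ is nuclear if and only if, for some $\omega>0$, every ball $U$ contains a ball $V$ with $d_m(V,U)=O(m^{-\omega})$. In that case the same holds for every $\omega>0$.*

The main contribution is that, whenever $\dim X\ge6$,
$$\operatorname{ex}_p^{\rm det}(X)=\operatorname{ex}_p^{\rm ran}(X)=\begin{cases}(p+1)/p&\text{if $X$ is nuclear},\\ \infty&\text{otherwise.}\end{cases} \tag{4}$$

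In the nuclear case, discretization followed by finite differences loses a power of $1/\varepsilon$ that depends on $V$. Our algorithm attains $O(\varepsilon^{-(p+1)/p})$ with no additional factor.

The second case is the more delicate one. For a single pair $(U,K)$, randomization can reduce an exponential cost to a polynomial one (Theorem 5.2). Hence a fast randomized algorithm does not force the widths of that pair to decay polynomially. We show that it is enough to have fast algorithms along a finite chain of balls.

## 3 Main algorithm

We begin by extracting search directions from the condition
$$d_m(K,U)\le C(m+1)^{-\omega}\quad\text{for all } m\ge0, \tag{5}$$
where $C,\omega>0$.

**Lemma 3.1.** *Suppose that (5) holds. Then there are subspaces $E_0\subset E_1\subset\cdots$, with $\dim E_\ell<2^{\ell+1}$, on which $|\cdot|_U$ is a norm, and a constant $C'$ such that*
$$\|\varphi\|_K\le C'\Big(\sum_{\ell=0}^L2^{-\omega\ell}\|\varphi\|_{U\cap E_\ell}+2^{-\omega L}\|\varphi\|_U\Big) \tag{6}$$
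*for all $L\ge0$ and all $\varphi$ with $\|\varphi\|_U<\infty$.*

*Proof:* Fix an algebraic complement $Z$ of the kernel of $|\cdot|_U$. Projection onto $Z$ along the kernel preserves distances. Hence, for each $\ell$, there is a subspace of $Z$ of dimension at most $2^\ell$ in which every $h\in K$ has an approximation $h_\ell$ with $|h-h_\ell|_U\le2C\,2^{-\omega\ell}$. Let $E_\ell$ be the sum of the subspaces with indices $0,\dots,\ell$, and set $h_{-1}=0$. Since $|h|_U\le d_0(K,U)\le C$, each difference $h_\ell-h_{\ell-1}\in E_\ell$ has seminorm $O(2^{-\omega\ell})$. Now apply $\varphi$ to $h=\sum_{\ell\le L}(h_\ell-h_{\ell-1})+(h-h_L)$. $\square$

Recall that every finite-dimensional normed space has an *Auerbach basis*. It consists of unit vectors, and the coordinates of each point of the unit ball in this basis lie in $[-1,1]$. Define
$$a_i=\tfrac12\, i^{-2p-1},\qquad \bar a_i=i^{2p}a_i=\frac1{2i},$$
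so that $\sum a_i<1$ and $\sum\bar a_i^2<1$.

**Assumption 3.1.** *There are vectors $e_1,e_2,\ldots\in X$ with $|e_i|_U\le a_i$, and a constant $C_K$, such that $\|\varphi\|_K\le C_K\big(\sum_i\varphi(e_i)^2\big)^{1/2}$ whenever $\|\varphi\|_U<\infty$.*

**Lemma 3.2.** *If (5) holds with $\omega=2p+2$, then Assumption 3.1 holds.*

*Proof:* List Auerbach bases of $E_0,E_1,\dots$ consecutively as $u_1,u_2,\dots$, using zero vectors if all these spaces are trivial. A vector in the basis of $E_\ell$ has index $i<2^{\ell+2}$. Letting $L\to\infty$ in (6), we obtain $\|\varphi\|_K\le4^\omega C'\sum_i i^{-\omega}|\varphi(u_i)|$. With $e_i=a_iu_i$, the $i$th term of the sum equals $2|\varphi(e_i)|/i$. The Cauchy–Schwarz inequality completes the proof. $\square$

For a given $n$, let
$$g(t)=f\Big(\sum_{i=1}^n t_ie_i\Big),\qquad t\in\mathbb R^n. \tag{7}$$
For a multi-index $\alpha$, write $a^\alpha=\prod_i a_i^{\alpha_i}$ and define the *period* $T_\alpha=\prod_i i^{2\alpha_i}$. Then $a^\alpha T_\alpha^p=\bar a^\alpha$ and, by (1),
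$$|\partial^\alpha g(t)|\le a^\alpha,\qquad 2\le|\alpha|\le p+1. \tag{8}$$
Let $\Delta_i$ be the forward difference with increment $\tau$ in the $i$th variable, and let $\Delta^\alpha=\prod_i\Delta_i^{\alpha_i}$.

**Algorithm 3.1.** Let $r\in(0,1]$ be given. Set $n=\lceil1/r\rceil$, $\tau=r^p/(2p)$, $\sigma=2^{p+2}$, $t^0=0$, and $k\leftarrow0$.

**Step 1.** *Partial restoration of the model.* Define the polynomial $M_k$ of degree at most $p$ by $M_k(t^k)=0$ and, for $1\le|\alpha|\le p$,
$$\partial^\alpha M_k(t^k)=\begin{cases}\tau^{-|\alpha|}\Delta^\alpha g(t^k)&\text{if $T_\alpha$ divides $k$},\\ \partial^\alpha M_{k-1}(t^k)&\text{otherwise.}\end{cases}$$
Each value of $g$ may be computed with an error of at most $\zeta=\frac12r^p(\tau a_n/2)^p$.

**Step 2.** *Optimization phase.* Let $s^k$ be the lexicographically smallest global solution of
$$\text{Minimize } M_k(t^k+s)+\sigma\|s\|^{p+1}\ \text{ subject to }\|s\|\le r.$$
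Set $t^{k+1}=t^k+s^k$.

**Step 3.** *Stopping test.* If $\|s^k\|<r$, return $x=\sum_i t_i^{k+1}e_i$. Otherwise, set $k\leftarrow k+1$ and go to Step 1.

**Remark 3.1.** All coefficients are computed when $k=0$. Reusing old derivatives is the idea of lazy methods [9]. Here each coefficient, including each first derivative, has its own period. The reciprocals of the periods are summable, which keeps the average cost of an iteration bounded.

The next lemma shows that the model remains as accurate as a new Taylor polynomial, up to a constant.

**Lemma 3.3.** *Suppose that $f\in\mathcal F_p(U)$ and Assumption 3.1 holds. Then, at every iteration,*
$$\|\nabla g(t^k+s)-\nabla M_k(t^k+s)\|\le\tfrac12\sigma r^p\quad\text{for all }\|s\|\le r. \tag{9}$$

*Proof:* Let $R_k=g-M_k$ and $B_\alpha=a^\alpha(2T_\alpha r)^{p+1-|\alpha|}$. We claim that, for $1\le|\alpha|\le p$, all $k$, and all $\|s\|\le r$,
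$$|\partial^\alpha R_k(t^k+s)-\partial^\alpha R_k(t^k)|\le B_\alpha/T_\alpha\quad\text{and}\quad|\partial^\alpha R_k(t^k)|\le B_\alpha. \tag{10}$$
We use downward induction on $|\alpha|$. Put $q=p+1-|\alpha|$, so that $1\le q\le p$.

Expand $\partial^\alpha R_k$ around $t^k$, with Lagrange remainder of order $q$. The nonconstant terms involve derivatives $\partial^{\alpha+\beta}R_k$ with $|\beta|=l\in\{1,\dots,q\}$. Each of them is bounded in absolute value by
$$a^{\alpha+\beta}(2T_\alpha T_\beta r)^{q-l}\le a^\alpha(2T_\alpha r)^{q-l}\,\bar a^\beta.$$
For $l<q$ this is the induction hypothesis. For $l=q$ it is (8), because $M_k$ has degree at most $p$. Moreover,
$$\sum_{|\beta|=l}\frac{\bar a^\beta|s^\beta|}{\beta!}=\frac{(\sum_i\bar a_i|s_i|)^l}{l!}\le\frac{r^l}{l!}.$$
Thus the difference in (10) is at most $B_\alpha\sum_{l\ge1}(2T_\alpha)^{-l}/l!\le B_\alpha/T_\alpha$. This proves the first inequality.

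Suppose now that $T_\alpha$ divides $k$. The exact difference quotient is an average of $\partial^\alpha g$ over points within $\ell_1$-distance $p\tau$ of $t^k$. By (8), it differs from $\partial^\alpha g(t^k)$ by at most $p\tau a^\alpha=a^\alpha r^p/2$. The evaluation errors add at most $(2/\tau)^p\zeta\le a^\alpha r^p/2$. Hence
$$|\partial^\alpha R_k(t^k)|\le a^\alpha r^p\le B_\alpha/T_\alpha.$$
If $T_\alpha$ does not divide $k$, then $\partial^\alpha R_k(t^k)=\partial^\alpha R_{k-1}(t^{k-1}+s^{k-1})$, so the error has grown by at most $B_\alpha/T_\alpha$. There are at most $T_\alpha-1$ consecutive iterations of this kind. This proves the second inequality in (10).

For $|\alpha|=1$, (10) gives $|\partial_iR_k(t^k+s)|\le2\bar a_i(2r)^p$. Since $\sum\bar a_i^2<1$, (9) follows. $\square$

**Theorem 3.1.** *Suppose that $f\in\mathcal F_p(U)$ and Assumption 3.1 holds. Then Algorithm 3.1 stops after at most $c_pr^{-(p+1)}$ evaluations and returns $x$ with $\|Df(x)\|_K\le c_pC_Kr^p$, where $c_p$ only depends on $p$. In particular,*
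$$N_p^{\rm det}(\varepsilon;U,K)=O(\varepsilon^{-(p+1)/p}).$$

*Proof:* Comparing $s^k$ with $s=0$ and using (9), we obtain
$$g(t^{k+1})-g(t^k)\le-\sigma\|s^k\|^{p+1}+\tfrac12\sigma r^p\|s^k\|.$$
Each iteration that does not stop decreases $g$ by at least $\sigma r^{p+1}/2$. So the algorithm stops at an index $k\le r^{-(p+1)}$. The last step increases $g$ by at most $\sigma/2$, and (2) gives $\|Df(x)\|_U^2\le2+\sigma$.

The last step is an interior minimizer, so $\|\nabla M_k(t^{k+1})\|\le\sigma(p+1)r^p$. By (9),
$$\Big(\sum_{i\le n}(Df(x)e_i)^2\Big)^{1/2}=\|\nabla g(t^{k+1})\|\le\sigma(p+2)r^p.$$
For the remaining directions,
$$\sum_{i>n}(Df(x)e_i)^2\le(2+\sigma)\sum_{i>n}a_i^2\le(2+\sigma)n^{-4p}\le(2+\sigma)r^{2p}.$$
Assumption 3.1 now yields the bound on $\|Df(x)\|_K$.

The coefficient $\alpha$ is computed at most $1+k/T_\alpha$ times, each time with at most $2^{|\alpha|}$ evaluations. Since $\sum_{|\alpha|=j}1/T_\alpha\le(\sum_i i^{-2})^j\le2^j$, the total is at most
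$$\sum_{j=1}^p2^j\,(n^j+2^jk)=O(r^{-(p+1)}).$$
The last assertion follows by taking $r$ proportional to $\varepsilon^{1/p}$. $\square$

The same directions serve for functions that are not differentiable. Let $\mathcal L(U)$ be the class of functions with $f(0)-\inf f\le1$ and $|f(x)-f(x')|\le|x-x'|_U$ for all $x,x'$. Such a function induces a Lipschitz function on the Banach space associated with $|\cdot|_U$, and $\partial f$ denotes its Clarke subdifferential. We call $x$ *$(\delta,\varepsilon)$-stationary with respect to $K$* if there is
$$\varphi\in\operatorname{conv}\bigcup_{|x'-x|_U\le\delta}\partial f(x')\quad\text{with}\quad\|\varphi\|_K\le\varepsilon.$$
The proof below follows the smoothing strategy of [11], with a gradient estimator whose size does not depend on $n$.

**Theorem 3.2.** *Under Assumption 3.1, a randomized algorithm finds such a point for every $f\in\mathcal L(U)$, with probability at least $2/3$, using $O(\delta^{-1}\varepsilon^{-3})$ evaluations.*

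*Proof:* Take $n=\lceil1/\varepsilon\rceil$ in (7), and note that $|\sum t_ie_i|_U\le\sum a_i|t_i|\le\|t\|$. Let $G(t)=\mathbb E\,g(t+\xi)$, with $\xi$ uniform on $[-\rho,\rho]^n$ and $\rho=\delta/(2\sqrt n)$. Then $G$ is $C^1$ and $G(0)-\inf G\le2$. Moreover, $\nabla G(t)=\mathbb E\nabla g(t+\xi)$ lies in the compact convex set $\operatorname{conv}\bigcup_{\|t'-t\|\le\delta/2}\partial g(t')$.

We have $\partial_iG(t)=\mathbb E[g(t+\xi^+)-g(t+\xi^-)]/(2\rho)$, where $\xi^\pm$ is $\xi$ with its $i$th coordinate replaced by $\pm\rho$. The random quotient has absolute value at most $a_i$. Draw $i$ with probability $a_i/\sum_{j\le n}a_j$, divide the quotient by this probability, and multiply by the $i$th coordinate vector. This gives, from two evaluations, an unbiased estimator of $\nabla G(t)$ of norm at most $1$.

With such an estimator, the method of [8] uses $O(\delta^{-1}\varepsilon^{-3})$ samples, with an absolute constant. It returns $t$ for which the expected distance from $0$ to $\operatorname{conv}\{\nabla G(t'):\|t'-t\|\le\delta/2\}$ is at most $\varepsilon$. With probability at least $2/3$, this distance is at most $3\varepsilon$.

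By the chain rule [7, Thm. 2.3.10], each element of $\partial g(t')$ has the form $(\varphi(e_i))_{i\le n}$ with $\varphi\in\partial f(\sum t'_ie_i)$. These functionals and their convex combinations satisfy $\|\varphi\|_U\le1$, so $\sum_{i>n}\varphi(e_i)^2\le\varepsilon^2$. Hence $\sum t_ie_i$ is $(\delta,4C_K\varepsilon)$-stationary. Rescaling $\varepsilon$ completes the proof. $\square$

## 4 A general framework for lower bounds

In this section we derive nuclearity from a weak form of polynomial complexity. Evaluations are exact.

**Definition 4.1.** Let $b\ge2$. A pair of balls $(U,V)$ with $V\subset U$ is *$b$-tractable* if there is a constant $C$ with the following property. For every finite $K\subset V$ and every $\varepsilon$, some randomized algorithm with at most $C\varepsilon^{-b}$ evaluations obtains (3) with probability at least $2/3$ for each $f\in\mathcal C_p(U)$.

**Assumption 4.1.** *There is $b\ge2$ such that every ball $U$ contains a ball $V$ for which $(U,V)$ is $b$-tractable.*

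A *$U$-contraction* is a linear map $S$ from a finite-dimensional Euclidean space into $X'$ such that $\|Sz\|_U\le\|z\|$ for all $z$. Define $S^*x$ by $\langle S^*x,z\rangle=(Sz)(x)$. Then $\|S^*x\|\le|x|_U$.

Fix a convex nondecreasing $C^\infty$ function $\Phi\ge0$ that is constant on $(-\infty,0]$ and satisfies $\Phi(s)=s$ for $s\ge1/2$. The hard functions are
$$f_v(x)=\kappa\,\Phi\Big(\sqrt{1+\|S^*x\|^2}+\langle v,S^*x\rangle\Big). \tag{11}$$
Each derivative of positive order of $\Phi$ and of $z\mapsto\sqrt{1+\|z\|^2}$ is bounded, independently of the dimension. Hence there is $\kappa\in(0,1]$, depending only on $p$, such that
$$\|Sv\|_U\le1\quad\Longrightarrow\quad f_v\in\mathcal C_p(U).$$
No bound on $\|v\|$ is needed, and this will be essential in Lemma 4.3.

A *recovery rule with $m$ measurements* for an unknown vector $v$ chooses orthonormal vectors $q_1,\dots,q_m$ and observes the numbers $\langle v,q_k\rangle$. Each $q_k$ may depend on a seed and on the previous observations. The rule then returns an estimate $\hat v$. We denote by $P$ the orthogonal projection onto the span of $q_1,\dots,q_m$.

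**Lemma 4.1.** *Let $(U,V)$ be $b$-tractable. There is a constant $C_1$ with the following property. If $S$ is a $U$-contraction on $\mathbb R^n$, $\eta\in(0,1]$, and $C_1\eta^{-b}\le m\le n$, then some recovery rule with $m$ measurements satisfies*
$$\Pr\big[\,\|Pv\|\le\tfrac12\ \text{ and }\ \|S(v-\hat v)\|_V>\eta\,\big]\le\tfrac13 \tag{12}$$
*for every $v$ with $\|Sv\|_U\le1$.*

*Proof:* The set $S^*(V)$ is bounded, convex, and symmetric in $\mathbb R^n$. Therefore there is a finite $K\subset V$ such that $\|Sz\|_V\le2\|Sz\|_K$ for all $z$. Run the algorithm for $K$ and $\varepsilon=\kappa\eta/2$ on $f_v$.

The value $f_v(x)$ is determined by $x$ and $\langle v,S^*x\rangle$. Apply Gram–Schmidt to the vectors $S^*x$ that correspond to the queries and to the output. This simulates the run with at most $C\varepsilon^{-b}+1\le C_1\eta^{-b}$ measurements. Add further measurements until there are $m$.

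For the output $x$, set $z=S^*x$ and $\hat v=-z/\sqrt{1+\|z\|^2}$. Suppose that $\|Pv\|\le1/2$. Since $Pz=z$, we have $|\langle v,z\rangle|\le\|z\|/2$, and the argument of $\Phi$ in (11) exceeds $1/2$. Therefore $Df_v(x)=\kappa S(v-\hat v)$. So the event in (12) implies $\|Df_v(x)\|_K>\varepsilon$, which has probability at most $1/3$. $\square$

Let $\gamma_E$ denote a standard Gaussian vector in a Euclidean space $E$. We use three standard facts.

**(G1)** Suppose that a rule is applied to $v=v_0+\theta\gamma_E$, with $v_0$ fixed. Given the seed and the previous observations, the $k$th observation has law $N(\langle v_0,q_k\rangle,\theta^2)$. Given the seed and all observations, $(I-P)\gamma_E$ is standard Gaussian in $\ker P$. This follows by induction from the independence of orthogonal components of a Gaussian vector.

**(G2)** If $Q$ is a seminorm, then $\Pr[Q(z+\gamma_E)\le t]\le\Pr[Q(\gamma_E)\le t]$ for every $z$. This is Anderson's inequality [4].

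**(G3)** If $\Pr[Q(\gamma_E)\le t]\ge1/2$, then $\mathbb E\,Q(\gamma_E)\le Ct$, with $C$ an absolute constant [13, §3.1].

One tractable pair makes Gaussian noise small. The argument is of the type introduced in [10] for Monte Carlo approximation.

**Lemma 4.2.** *Let $(U,V)$ be $b$-tractable. There are constants $C_2$ and $n_0$ such that, for $n\ge n_0$ and every $U$-contraction $S$ on $\mathbb R^{4n}$, some subspace $E$ of dimension $3n$ satisfies*
$$\mathbb E\|S\gamma_E\|_V\le C_2\,n^{1/2-1/b}.$$

*Proof:* Use Lemma 4.1 with $m=n$ and $\eta=(C_1/n)^{1/b}$. Let $v=\theta\gamma_{\mathbb R^{4n}}$ with $\theta=1/(12\sqrt n)$. By Markov's inequality, $\|v\|\le1/2$ with probability at least $8/9$. In that case $\|Sv\|_U\le1$ and $\|Pv\|\le1/2$. Thus, by (12),
$$\Pr[\|S(v-\hat v)\|_V\le\eta]\ge\tfrac89\cdot\tfrac23>\tfrac12.$$
Fix a seed and observations for which the conditional probability of this event is at least $1/2$, and let $E=\ker P$. By (G1), $v-\hat v$ is conditionally a fixed vector plus $\theta\gamma_E$. By (G2), $\Pr[\theta\|S\gamma_E\|_V\le\eta]\ge1/2$. The conclusion follows from (G3). $\square$

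For a second tractable pair, this noise can be placed in $v$ at a level that makes $\|v\|$ large while $f_v$ remains admissible. The noise then hides any single direction that is still large. Hiding a spike in Gaussian noise is a device from adaptive sensing [1, 20].

**Lemma 4.3.** *Let $(U,V)$ and $(V,W)$ be $b$-tractable, and put $c=1/(2b^2)$. There is $n_1$ such that, for $n\ge n_1$ and every $U$-contraction $S$ on $\mathbb R^{4n}$, the inequality $\|Sz\|_W\le n^{-c}\|z\|$ holds on some subspace of dimension $2n$.*

*Proof:* Set
$$\mu=\frac1{2b}\le\frac14,\qquad\delta=n^{-c},\qquad\eta=\frac\delta{20},\qquad\theta=n^{\mu-1/2}.$$
All asymptotic statements below are uniform in $S$. Suppose that the conclusion fails for $S$, and let $E$ be given by Lemma 4.2. Every subspace of dimension at least $2n$ then contains a unit vector $z$ with $\|Sz\|_W>\delta$. Hence we can choose, one after another, orthonormal vectors $z_1,\dots,z_n\in E$ with $\|Sz_i\|_W>\delta$.

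Since $V\subset U$, the restriction of $S$ to $E$ is a $V$-contraction. Apply Lemma 4.1 to this restriction and the pair $(V,W)$, with accuracy $\eta$ and $m=O(\delta^{-b})=O(n^\mu)$ measurements. Consider the inputs
$$v^0=\theta\gamma_E,\qquad v^i=\theta\gamma_E+\tfrac12z_i\quad(1\le i\le n).$$
Let $\mathbb P_i$ be the law of the seed and the observations for the input $v^i$. The event
$$A=\{\|Pv\|\le\tfrac12\ \text{ and }\ \|S\hat v\|_W\le2\eta\}$$
is determined by the seed and the observations.

By Lemma 4.2, $\theta\,\mathbb E\|S\gamma_E\|_V\le C_2n^{-\mu}=o(\eta)$, because $c<\mu$. So the event $H=\{\theta\|S\gamma_E\|_V\le\eta\}$ has probability $1-o(1)$. On $H$ we have $\|Sv^i\|_V\le\eta+1/2\le1$ for all $i$, so Lemma 4.1 applies to these inputs. On $H$ we also have $\theta\|S\gamma_E\|_W\le\eta$.

For the input $v^0$, (G1) gives $\mathbb E\|Pv^0\|^2=m\theta^2=O(n^{3\mu-1})=o(1)$. Hence, with probability at least $2/3-o(1)$, the event $H$ holds, $\|Pv^0\|\le1/2$, and $\|S(v^0-\hat v)\|_W\le\eta$. These three conditions imply $A$, so
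$$\mathbb P_0(A)\ge\tfrac23-o(1). \tag{13}$$
For an input $v^i$ with $i\ge1$, on $A\cap H$ we have $\|S(v^i-\hat v)\|_W\ge\delta/2-3\eta>\eta$. By Lemma 4.1,
$$\mathbb P_i(A)\le\tfrac13+o(1). \tag{14}$$

On the other hand, (G1) and the chain rule for relative entropy give
$$\sum_{i=1}^n\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_i)=\frac1{8\theta^2}\,\mathbb E_0\sum_{k=1}^m\sum_{i=1}^n\langle z_i,q_k\rangle^2\le\frac m{8\theta^2}.$$
For some $i$, the relative entropy is therefore at most $m/(8n\theta^2)=O(n^{-\mu})$. By Pinsker's inequality, $|\mathbb P_0(A)-\mathbb P_i(A)|=o(1)$. For large $n$, this contradicts (13) and (14). $\square$

The conclusion of Lemma 4.3 can be iterated. We then pass to widths by the determinant argument that is classical in the theory of $s$-numbers; see [12] and the references there.

**Theorem 4.1.** *If Assumption 4.1 holds, then $X$ is nuclear.*

*Proof:* Let $U$ be a ball, $c=1/(2b^2)$, and $J=\lceil4/c\rceil$. Choose balls $U=U_0\supset U_1\supset\dots\supset U_J=W$, each obtained from the previous one through two $b$-tractable pairs.

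Let $m$ be a large power of two, and let $S$ be a $U$-contraction on a space of dimension $m$. By Lemma 4.3, $(m/4)^cS$ is a $U_1$-contraction on a subspace of dimension $m/2$. After $J$ applications of the lemma we find a unit vector $z$ with
$$\|Sz\|_W\le C_3m^{-4}. \tag{15}$$
Here $C_3$ and the required size of $m$ do not depend on $S$.

Suppose that $d_{2m}(W,U)>\delta>0$. Choose $h_1,\dots,h_{2m}\in W$ so that each $h_i$ is at $|\cdot|_U$-distance greater than $\delta$ from the span of its predecessors. By the Hahn–Banach theorem, there are functionals with
$$\|\varphi_i\|_U\le1,\qquad\varphi_i(h_i)>\delta,\qquad\varphi_i(h_j)=0\quad(j<i).$$
The matrix $B$ with entries $B_{ji}=\varphi_i(h_j)$ is triangular, and its entries lie in $[-1,1]$. Its singular values $s_1\ge\dots\ge s_{2m}$ satisfy $s_1\le2m$, and so
$$\delta^{2m}\le|\det B|\le(2m)^ms_m^m.$$
Thus $\|Bz\|\ge\delta^2\|z\|/(2m)$ on a subspace of dimension $m$. On that subspace, $Sz=(2m)^{-1/2}\sum_iz_i\varphi_i$ is a $U$-contraction, and
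$$\|Sz\|_W\ge\frac{\max_j|(Bz)_j|}{\sqrt{2m}}\ge\frac{\|Bz\|}{2m}\ge\frac{\delta^2}{4m^2}\|z\|.$$
By (15), $\delta\le2\sqrt{C_3}/m$. Since the widths are nonincreasing, $d_m(W,U)=O(1/m)$ for all $m$. By Mityagin's criterion, $X$ is nuclear. $\square$

It remains to show that the exponent in Theorem 3.1 cannot be improved. We use the following rescaled form of a theorem of Ou, Paudice, and Wang.

**Fixed-dimension bound** [17, Thm. 4]. *Consider the functions $F:\mathbb R^6\to\mathbb R$ with $1$-Lipschitz gradient and $F(0)-\inf F\le T$. There are constants $c_0,\nu>0$ such that, for large $T$, every randomized algorithm that finds $\|\nabla F(z)\|\le1$ with probability at least $2/3$ needs at least $c_0T/\log^\nu T$ value-and-gradient queries in the worst case.*

**Theorem 4.2.** *Suppose that there are six functionals with $\|\varphi_i\|_U<\infty$ whose restrictions to $K$ are linearly independent. Then, for some $c_1>0$ and all small $\varepsilon$,*
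$$N_p^{\rm ran}(\varepsilon;U,K)\ge c_1\,\varepsilon^{-(p+1)/p}/\log^\nu(1/\varepsilon),$$
*and the same bound holds for $N_p^{\rm det}$.*

*Proof:* Let $\psi$ be a compactly supported $C^\infty$ function on $\mathbb R^6$ whose integer translates sum to $1$. Given $F$ as above and $\rho>0$, define
$$G(z)=\sum_{y\in\rho\mathbb Z^6}\psi\Big(\frac{z-y}\rho\Big)\big[F(y)+\langle\nabla F(y),z-y\rangle\big].$$
A value of $G$ costs a bounded number of queries to $F$.

Let $\ell$ be the first-order Taylor polynomial of $F$ at a point $z_0$. Each bracket that contributes near $z_0$ differs from $\ell$ by an affine function with slope $O(\rho)$ and value $O(\rho^2)$ at $z_0$. Hence $D^j(G-\ell)(z_0)=O(\rho^{2-j})$ for every $j\ge0$. Fix $\rho$, independently of $F$, so that $|G-F|\le1$ and $\|\nabla G-\nabla F\|\le1/2$. The derivatives of $G$ of orders $2,\dots,p+1$ are then bounded independently of $F$.

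Scale the functionals so that $Bx=(\varphi_i(x))_{i\le6}$ satisfies $\|Bx\|\le|x|_U$. Set
$$\lambda=(T+2)^{-1/(p+1)},\qquad f(x)=\kappa'\lambda^{p+1}G(Bx/\lambda).$$
For a small constant $\kappa'$, we have $f\in\mathcal F_p(U)$. By linear independence, $\|Df(x)\|_K\ge c_2\lambda^p\|\nabla G(Bx/\lambda)\|$ for a constant $c_2>0$. So (3) with $\varepsilon=c_2\lambda^p/2$ implies $\|\nabla F(Bx/\lambda)\|\le1$. Since $T$ has order $\varepsilon^{-(p+1)/p}$, the result follows. $\square$

## 5 Prescribed test directions

In an application, both $U$ and $K$ may be dictated by the problem. For $p=1$, the deterministic exponent can be computed for such a pair. The following algorithm uses the subspaces of Lemma 3.1 as levels of resolution. It requires a decrease proportional to the evaluations spent. After each success it returns to the coarsest level, in the spirit of the relaxation of precision in [3].

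**Algorithm 5.1.** Let an integer $L\ge0$ be given, and define $\eta_\ell=2^{(\ell-L)/2}$. Set $x\leftarrow0$ and $\ell\leftarrow0$.

**Step 1.** Approximate $Df(x)$ on $E_\ell$ by a linear functional $\varphi$, using forward differences with increment $2^{-\ell}\eta_\ell$ along an Auerbach basis.

**Step 2.** If there is $h\in U\cap E_\ell$ with $\varphi(h)\ge3\eta_\ell$, set $x\leftarrow x-\eta_\ell h$, then set $\ell\leftarrow0$, and go to Step 1.

**Step 3.** If $\ell=L$, return $x$. Otherwise, set $\ell\leftarrow\ell+1$ and go to Step 1.

**Theorem 5.1.** *If (5) holds, then*
$$N_1^{\rm det}(\varepsilon;U,K)=\begin{cases}O(\varepsilon^{-2})&\text{if }\omega>1/2,\\ O(\varepsilon^{-2}\log^2(2/\varepsilon))&\text{if }\omega=1/2,\\ O(\varepsilon^{-1/\omega})&\text{if }\omega<1/2.\end{cases} \tag{16}$$
*For any $K$ and $p$, with $\kappa$ as in (11),*
$$d_{N+1}(K,U)>\varepsilon/\kappa\quad\Longrightarrow\quad N_p^{\rm det}(\varepsilon;U,K)>N. \tag{17}$$
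*Finally, suppose that $K$ is bounded for $|\cdot|_U$ and spans at least six dimensions modulo its kernel. Let $\omega_*=\sup\{\omega\ge0:d_m(K,U)=O(m^{-\omega})\}$. Then*
$$\limsup_{\varepsilon\to0}\frac{\log N_1^{\rm det}(\varepsilon;U,K)}{\log(1/\varepsilon)}=\max\Big\{2,\frac1{\omega_*}\Big\}. \tag{18}$$

*Proof:* Each difference quotient at Step 1 has error at most $2^{-\ell-1}\eta_\ell$. Since $\dim E_\ell<2^{\ell+1}$, we have $\|\varphi-Df(x)\|_{U\cap E_\ell}\le\eta_\ell$. A step at level $\ell$ therefore decreases $f$ by at least $2\eta_\ell^2-\eta_\ell^2/2\ge2^{\ell-L}$.

The sweep through the levels $0,\dots,\ell$ that produces this step costs fewer than $2^{\ell+2}$ evaluations. Since the total decrease is at most $1$, the successful sweeps cost at most $2^{L+2}$ in all. The final sweep costs at most $2^{L+2}$ as well.

At the output, $\|Df(x)\|_{U\cap E_\ell}\le4\eta_\ell$ for all $\ell\le L$, and $\|Df(x)\|_U\le\sqrt2$ by (2). By (6),
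$$\|Df(x)\|_K=O\Big(2^{-L/2}\sum_{\ell=0}^L2^{(1/2-\omega)\ell}+2^{-\omega L}\Big).$$
This gives (16).

To prove (17), run an algorithm with at most $N$ evaluations on the constant function $\kappa$. The queries and the output span a subspace of dimension at most $N+1$. By the Hahn–Banach theorem, some $\varphi$ vanishes on this subspace and satisfies $\|\varphi\|_U\le1$ and $\|\varphi\|_K>\varepsilon/\kappa$. We may assume that $\kappa$ was chosen small enough for $\kappa\Phi(1+\varphi(\cdot))$ to belong to $\mathcal F_p(U)$. This function produces the same answers, and its derivative at the output is $\kappa\varphi$. So the algorithm fails.

By (17), a bound $O(\varepsilon^{-b})$ implies $d_m(K,U)=O(m^{-1/b})$, that is, $b\ge1/\omega_*$. The Hahn–Banach theorem provides the six functionals required in Theorem 4.2, so also $b\ge2$. Together with (16), this proves (18). $\square$

Formula (18) is false for randomized algorithms. This explains why Section 4 needs a chain of balls.

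**Theorem 5.2.** *Let $U$ be the unit ball of $\ell_2$, let $(u_i)$ be the canonical basis, and let $K=\{u_i/\log(i+2):i\ge1\}$. Then $N_1^{\rm ran}(\varepsilon;U,K)=O(\varepsilon^{-5})$, whereas $N_1^{\rm det}(\varepsilon;U,K)\ge\exp(c/\varepsilon)$ for some $c>0$ and all small $\varepsilon$.*

*Proof:* If $\dim E\le m$, then $\sum_{i\le2m}\operatorname{dist}(u_i,E)^2\ge m$. Hence $d_m(K,U)\ge1/(\sqrt2\log(2m+2))$ for $m\ge1$, and (17) gives the deterministic bound.

Let $n=\lceil\exp(2/\varepsilon)\rceil$. If $f(x)\le f(0)$, then $\|\nabla f(x)\|\le\sqrt2$, so the directions of $K$ with $i>n$ satisfy (3) automatically. Let $\xi$ be uniform on $\{-1,1\}^n$. The variable $\xi_i\,Df(x)\xi$ has mean $\partial_if(x)$ and is sub-Gaussian with variance proxy at most $2$. A forward difference with increment $\varepsilon/(4n)$ computes it with error at most $\varepsilon/8$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(n/\varepsilon))=O(\varepsilon^{-3})$ samples estimate all $n$ partial derivatives within $\varepsilon/4$, with failure probability at most $\varepsilon^2/30$.

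Start at the origin, and stop when all estimates are at most $3\varepsilon/4$ in absolute value. Otherwise, a coordinate step of length $\varepsilon/2$ decreases $f$ by at least $\varepsilon^2/8$. With probability at least $2/3$, this procedure obtains (3) within $9/\varepsilon^2$ rounds. $\square$

## 6 Condensed theoretical results

**Theorem 6.1.** *Let $X$ be a real Hausdorff locally convex space and let $p\ge1$ be an integer. The following statements are equivalent.*

**(i)** *$X$ is nuclear.*

**(ii)** *Every ball $U$ contains a ball $V$ such that $N_p^{\rm det}(\varepsilon;U,V)=O(\varepsilon^{-(p+1)/p})$.*

**(iii)** *There is $b<\infty$ such that every ball $U$ contains a ball $V$ with $N_p^{\rm ran}(\varepsilon;U,V)=O(\varepsilon^{-b})$.*

**(iv)** *Statement (iii) holds with $\mathcal F_p(U)$ replaced by the convex class $\mathcal C_p(U)$.*

**(v)** *Every ball $U$ contains a ball $V$ such that, for every $f\in\mathcal L(U)$, a randomized algorithm finds a $(\delta,\varepsilon)$-stationary point with respect to $V$, with probability at least $2/3$, using $O(\delta^{-1}\varepsilon^{-3})$ evaluations.*

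*If $X$ is metrizable, they are also equivalent to the following.*

**(vi)** *There is $b<\infty$ such that $N_p^{\rm ran}(\varepsilon;U,K)=O(\varepsilon^{-b})$ for every ball $U$ and every compact set $K$.*

*Moreover, (4) holds whenever $\dim X\ge6$.*

*Proof:* Suppose that (i) holds. By Mityagin's criterion and Lemma 3.2, every ball $U$ contains a ball $V$ for which Assumption 3.1 holds with $K=V$. Theorems 3.1 and 3.2 give (ii)–(v). Since $V$ absorbs every compact set, (vi) also holds.

If (ii) holds, then (17) gives $d_m(V,U)=O(m^{-p/(p+1)})$, and (i) follows from Mityagin's criterion.

Clearly (iii) implies (iv), and (iv) implies Assumption 4.1. If $f\in\mathcal C_p(U)$, then $f\in\mathcal L(U)$, $\partial f(x)=\{Df(x)\}$, and $\|Df(x)-Df(x')\|_U\le|x-x'|_U$. So an $(\varepsilon/2,\varepsilon/2)$-stationary point with respect to $V\subset U$ satisfies $\|Df(x)\|_V\le\varepsilon$. Thus (v) implies Assumption 4.1 with $b=4$.

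Suppose that $X$ is metrizable and (vi) holds, where we may take $b\ge2$. Given $U$, choose a decreasing base of neighborhoods of the origin formed by balls $V_k\subset U$. If no pair $(U,V_k)$ is $b$-tractable, there are finite sets $K_k\subset V_k$ and tolerances $\varepsilon_k$ with $N_p^{\rm ran}(\varepsilon_k;U,K_k)>k\varepsilon_k^{-b}$. The set $\{0\}\cup\bigcup_kK_k$ is compact and violates (vi). Hence Assumption 4.1 holds in this case too.

By Theorem 4.1, each of (iii)–(vi) therefore implies (i).

Finally, suppose that $\dim X\ge6$. Choose linearly independent $\varphi_1,\dots,\varphi_6\in X'$, and let $|h|_U=\max_i|\varphi_i(h)|$. Their restrictions to any ball $V$ are linearly independent, because $V$ is absorbing. By Theorem 4.2, both exponents are at least $(p+1)/p$. If $X$ is nuclear, Theorem 3.1 gives equality. Otherwise, the randomized exponent is infinite by the equivalence of (i) and (iii), and the deterministic exponent is infinite by (17) and Mityagin's criterion. $\square$

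## 7 Applications to function spaces

**Distributions.** The spaces $C^\infty(\Omega)$, $\mathcal D(\Omega)$, and $\mathcal S(\mathbb R^d)$ are nuclear, and so are their strong duals $\mathcal E'(\Omega)$, $\mathcal D'(\Omega)$, and $\mathcal S'(\mathbb R^d)$ [21, Ch. 51]. Thus Theorem 6.1 gives the optimal exponent in the setting proposed in [3].

For example, let $X=\mathcal D'(\mathbb T^d)$ and $f(x)=\Psi(\rho*x)$. Here $\rho$ is a known smooth kernel, and $\Psi$ is a functional on $L^2$ that is bounded below and has bounded derivatives of orders two and three. After normalization, $f\in\mathcal F_2(U)$, where $|x|_U$ is a multiple of $\|\rho*x\|_{L^2}$. The derivative $Df(x)$ is a smooth function. The derivatives of Dirac masses up to any fixed order form a bounded subset of $X$. Therefore one run with $O(\varepsilon^{-3/2})$ function values gives $\|Df(x)\|_{C^j}\le C_j\varepsilon$ for all $j$ simultaneously.

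**Sobolev norms.** Let $U$ and $K$ be the unit balls of $H^s(\mathbb T^d)$ and $H^{s+\mu}(\mathbb T^d)$, with $\mu>0$. Fourier series show that $d_m(K,U)$ has order $m^{-\mu/d}$. By Theorem 5.1, the deterministic exponent for $p=1$ is exactly
$$\max\{2,\ d/\mu\}.$$
For $\mu>d/2$, function values achieve the $O(\varepsilon^{-2})$ bound of the gradient method. By comparison, a fixed discretization with $n$ of order $\varepsilon^{-d/\mu}$, combined with the usual bound $O(n\varepsilon^{-2})$, gives the exponent $2+d/\mu$.

**Spaces that are not nuclear.** No infinite-dimensional normed space is nuclear, and neither are $C(\mathbb R)$ and $L^2_{\rm loc}(\mathbb R)$. The Fréchet space $\bigcap_{s<1}H^s(\mathbb T)$ shows why the exponent in (iii) must not depend on $U$. By the previous example, each of its balls admits some polynomial bound. However, for the ball of $H^s$ the deterministic exponent is at least $1/(1-s)$ for every choice of $V$, so the space is not nuclear.

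## 8 Final remarks

The complexity theory of [3] takes accurate surrogate models as given. In a nuclear space, models of every order can be obtained from inexact function values without changing the order of the iteration bound. In any other locally convex space, no construction of models, random or deterministic, leads to a polynomial bound with a fixed exponent.

These results count evaluations only. The algorithms know the seminorm in which $f$ is smooth, and the costs of finding the search directions and of minimizing the models are not included. The equivalences in Theorem 6.1 do not depend on [17]. That work is used only for the optimality of the exponents, which holds here up to logarithmic factors.

For a prescribed pair $(U,K)$, two questions remain open. The first is the exact exponent for $p\ge2$ and intermediate decay of the widths, since we have not tried to optimize the value $2p+2$ in Lemma 3.2. The second is to identify the geometric quantity that governs randomized algorithms, which by Theorem 5.2 cannot be the Kolmogorov widths in the form (18).
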